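# A Short Proof of the Compactness and Quotient Topology Theorem for Deep Learning Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning (DL) classifiers can be compared by the probability that their decisions differ. Wu, Huang, Li, and Liu proved that this distance makes the classes of equivalent networks a compact metric space carrying the quotient topology, once an arbitrarily small open set containing the networks prone to ties is removed. The work lies in showing that those networks form a Lebesgue null set, and that they are exactly the discontinuities of the projection map. We prove each fact in a few lines by fixing the input and varying the network. For a fixed input, the output biases that cause a tie form a translate of one null set, and a strict winner survives small changes of the parameters. Integrating these two observations over the data gives the theorem. No estimate uniform in the input is needed, so the original assumptions of bounded inputs and bounded data density disappear. The argument also gives the exact size of every discontinuity.

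## I. Introduction

### A. Background and paper contributions

A DL classifier is specified by its parameters but judged by its decisions, and the decisions need not depend continuously on the parameters. For a toy example, take two classes and inputs $x\in[-1,1]$, and let the first score exceed the second by $\alpha x+\beta$. For small $t>0$, the networks $(\alpha,\beta)=(0,t)$ and $(0,-t)$ are close, yet they disagree on every input. Between them lies the network $(0,0)$, whose scores are always tied.

Wu, Huang, Li, and Liu [1] showed that ties are the only source of such behavior. Let $\mathcal W$ be a closed ball of parameter vectors, and identify two networks when their decisions agree almost surely. The main result of [1], given there as Theorems V.1–V.4, has four parts:

- The set $\mathcal W_0$ of networks that tie with positive probability is Lebesgue null.
- The projection of $\mathcal W$ onto the metric space of equivalence classes is continuous exactly off $\mathcal W_0$.
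- After a small open set containing $\mathcal W_0$ is removed, the remaining classes form a compact metric space.
- The topology of this metric space is the quotient topology.

Our contributions are the following.

1. We obtain the first part from a single integral identity and the second from a single application of bounded convergence. The last two parts then follow by elementary topology. No result of [1] is assumed.
2. The shorter proof needs fewer hypotheses. It covers every data distribution, including empirical and unbounded ones, and all continuous hidden activations, including ReLU.
3. It shows that the jump of the projection at a network equals that network's tie probability. The lower bound in [1] is half this value.

### B. Related works

The earlier work on which we draw falls into three groups.

1. *The original proof.* The only previous proof we know is that of [1]. Its null-set argument applies Tonelli's theorem to Lebesgue measure on inputs and parameters, and then passes to the data distribution through a density bound. Its continuity argument splits the distance over pairs of labels, uses uniform continuity to confine each disagreement to a thin band of score differences, and shrinks the bands. We retain three ideas from [1]: integrating over the output bias, detecting a discontinuity by approaching it through networks outside $\mathcal W_0$, and the closing compactness argument, which is standard [2].

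2. *Ties and disagreement in statistics.* The probability of disagreement is a familiar pseudometric in learning theory [3]. Deducing continuity of an expectation from almost sure continuity of the integrand is classical [4, Lemma 2.4], and is applied to linear classifiers in [5, supplement, Lemma 3], where ties are assumed to have probability zero. Perturbed optimizers [6] rely on the fact that additive noise with a density makes a maximizer almost surely unique. In our proof the output bias plays the role of that noise.

3. *Topology of network outputs.* Petersen, Raslan, and Voigtlaender [7] study the map from parameters to real-valued network functions and prove that it is continuous. Dayan, Eitan, and Maron [8, Appendix C.2] identify the uniform and quotient topologies for compact sets of weights. These results concern scores rather than labels, so ties do not arise in them.

The tools used here are thus classical. The contribution is a proof from which the passage through Lebesgue measure on the inputs, the pairwise decomposition of the distance, uniform continuity, and the shrinking bands have all been removed.

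Section II fixes the network model. Sections III and IV introduce the distance and the metric space. Section V establishes the four parts of the theorem, numbered as in [1], and Section VI compares the two proofs. The two central arguments appear in full in Appendices A and B.

### C. Notation list

We write $|S|$ for Lebesgue measure, $S-a$ for the translate $\{s-a\mid s\in S\}$, and $\Delta$ for symmetric difference. An expression such as $\mu(p\neq q)$ abbreviates $\mu(\{x\mid p(x)\neq q(x)\})$.

We use two theorems of integration [9]. *Tonelli's theorem* says that a nonnegative measurable function on a product of $\sigma$-finite measure spaces has measurable partial integrals and may be integrated in any order. The *bounded convergence theorem* says that if uniformly bounded measurable functions on a probability space tend to zero pointwise, then their integrals tend to zero.

## II. Network model

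A network with $L$ hidden layers and $K\geq2$ classes maps an input $x\in\Omega\subset\mathbb R^{n_0}$ to the score vector

$$
f_w(x)=(g_{L+1}\circ\cdots\circ g_1)(x)\in\mathbb R^K,\qquad g_l(y)=\sigma_l(W_ly+b_l). \tag{1}
$$

The vector $w\in\mathbb R^m$ lists the entries of all the $W_l$ and $b_l$. Every activation $\sigma_l$ is continuous. The output activation $\sigma=\sigma_{L+1}$ has the form $\sigma(z)=(\sigma^1(z_1),\dots,\sigma^K(z_K))$, with each $\sigma^k$ strictly increasing. In [1] the hidden activations must be strictly increasing as well.

Write $w=(u,b)$, where $b=b_{L+1}\in\mathbb R^K$ is the output bias and $u\in\mathbb R^{m-K}$ collects the other parameters. Then

$$
f_w(x)=\sigma\big(h(u,x)+b\big),\qquad h(u,x)\triangleq W_{L+1}(g_L\circ\cdots\circ g_1)(x), \tag{2}
$$

and $h$ is jointly continuous in $(u,x)$. Nothing else about the architecture will be used.

**Assumption 1.** The data are drawn from a probability space $(\Omega,\mathcal A,\mu)$, where $\mathcal A$ contains the relatively open subsets of $\Omega$.

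Measurability of open sets is likewise used in [1, Appendix D].

## III. Distance measure

### A. Formulation

Partition $\mathbb R^K$ into the open sets

$$
\mathcal R_k\triangleq\{z\mid z_k>z_j\text{ for all }j\neq k\},\qquad 1\leq k\leq K,
$$

and the closed remainder $\mathcal R_0$, on which the largest coordinate occurs at least twice. Define the *label* $\ell_w(x)\in\{0,1,\dots,K\}$ to be the index $k$ for which $f_w(x)\in\mathcal R_k$. The label $0$ therefore records a tie. Since $f_w(x)$ is jointly continuous, $\ell_w(x)$ is jointly measurable in $(w,x)$.

With $\Omega_k(w)\triangleq\{x\in\Omega\mid\ell_w(x)=k\}$, the distance of [1] is

$$
d_\mu(w,w')\triangleq\frac12\sum_{k=0}^K\mu\big(\Omega_k(w)\,\Delta\,\Omega_k(w')\big). \tag{3}
$$

### B. Properties of $d_\mu(\cdot,\cdot)$

**Property 1.** *We have $d_\mu(w,w')=\mu(\ell_w\neq\ell_{w'})$, and $d_\mu$ is a pseudometric.*

*Proof.* An input lies in exactly two of the symmetric differences in (3) if its two labels differ, and in none otherwise. This gives the formula, from which symmetry and $d_\mu(w,w)=0$ are clear. The triangle inequality follows from $\{\ell_w\neq\ell_{w'}\}\subset\{\ell_w\neq\ell_{w''}\}\cup\{\ell_{w''}\neq\ell_{w'}\}$. ∎

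## IV. Metric topology

Let $\mathcal W\subset\mathbb R^m$ be the set of admissible parameters, and write $w\cong w'$ when $\ell_w=\ell_{w'}$ $\mu$-almost everywhere. By Property 1, $d_\mu(w,w')$ depends only on the equivalence classes $[w]$ and $[w']$, and vanishes exactly when they coincide. Hence

$$
d([w],[w'])\triangleq d_\mu(w,w')
$$

is a metric on $\mathcal W/{\cong}$. For a subset $C\subset\mathcal W$, we identify $C/{\cong}$ with the subspace $\{[w]\mid w\in C\}$.

## V. Theoretical results

Assumption 1 and the following assumption are in force throughout this section.

**Assumption 2.** $\mathcal W=\{w\in\mathbb R^m\mid\|w\|_2\leq M\}$ for some $0<M<\infty$.

The statements in [1] require in addition that $\Omega$ be a closed ball and that $\mu(U)\leq\kappa|U|$ for some constant $\kappa$ and all events $U$. We need neither condition.

### A. Projection map

Define the projection $\Pi:\mathcal W\to(\mathcal W/{\cong},d)$, the tie probability $\tau:\mathbb R^m\to[0,1]$, and the exceptional set $\mathcal W_0$ by

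$$
\Pi(w)\triangleq[w],\qquad\tau(w)\triangleq\mu(\Omega_0(w)),\qquad\mathcal W_0\triangleq\{w\in\mathcal W\mid\tau(w)>0\}.
$$

**Theorem V.1.** *The set $\mathcal W_0$ is measurable and $|\mathcal W_0|=0$.*

*Proof.* This is proved in Appendix A. ∎

The next theorem gives continuity and discontinuity in one formula.

**Theorem V.2.** *For every $w\in\mathcal W$,*

$$
\limsup_{w'\to w,\ w'\in\mathcal W}d([w],[w'])=\tau(w). \tag{4}
$$

*In particular, $\Pi$ is continuous at $w$ if and only if $w\notin\mathcal W_0$.*

*Proof.* This is proved in Appendix B. ∎

### B. Properties of the metric topology

Let $\epsilon>0$. As in [1], an *$\epsilon$-pruned* network set is a set $\mathcal W_\epsilon=\mathcal W\setminus S_\epsilon$, where $S_\epsilon$ is open in $\mathcal W$, contains $\mathcal W_0$, and satisfies $|S_\epsilon|<\epsilon$. Such sets exist for every $\epsilon$ by Theorem V.1, because a null set lies in open sets of arbitrarily small measure. Let $\Pi_\epsilon:\mathcal W_\epsilon\to\mathcal W_\epsilon/{\cong}$ be the restriction of $\Pi$. It is surjective, and it is continuous by Theorem V.2.

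**Theorem V.3.** *For every $\epsilon$-pruned set $\mathcal W_\epsilon$, the space $(\mathcal W_\epsilon/{\cong},d)$ is compact.*

*Proof.* The set $\mathcal W_\epsilon$ is closed and bounded in $\mathbb R^m$, hence compact. So is its image under the continuous map $\Pi_\epsilon$. ∎

**Theorem V.4.** *For every $\epsilon$-pruned set $\mathcal W_\epsilon$, the metric $d$ induces the quotient topology on $\mathcal W_\epsilon/{\cong}$.*

*Proof.* We must show that a set $F\subset\mathcal W_\epsilon/{\cong}$ is $d$-closed if and only if $\Pi_\epsilon^{-1}(F)$ is closed in $\mathcal W_\epsilon$. If $F$ is $d$-closed, its preimage is closed by continuity. If the preimage is closed, it is compact, so $F=\Pi_\epsilon(\Pi_\epsilon^{-1}(F))$ is compact and therefore $d$-closed. ∎

## VI. Summary and discussions

The theorem of [1] rests on two features of the decision rule: the tie region is null, and the other regions are open. Each can be used at a fixed input before averaging over the data. The table shows what this saves.

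| Step | Proof in [1] | Present proof |
|---|---|---|
| $d_\mu$ is a pseudometric | Set computations in two appendices | A tie is counted as a label |
| $\mathcal W_0$ is null | Thirteen numbered displays, passing through Lebesgue measure on the inputs and the density bound | One identity, (5), integrated against $\mu$ itself |
| Continuity set of $\Pi$ | Ten numbered displays, using label pairs, uniform continuity, and shrinking bands | One limit, (6), and density of $\mathcal W\setminus\mathcal W_0$ |
| Compactness and quotient topology | Continuous images of compact sets | The same |

One point of convention deserves mention. Definition (3) treats all ties as the same outcome, whereas Property 1 of [1] is phrased in terms of the sets of maximizing indices. For $K\geq3$ the two notions of disagreement can differ, but only at inputs where both networks tie. Appendix B uses no information about agreement at such inputs, so Theorems V.1–V.4 hold under either convention.

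Finally, the architecture enters only through (2). The same proof therefore applies to convolutional, residual, and attention networks, provided the scores have the form (2) with $h$ continuous and a free output bias $b$.

## Appendix A. Proof of Theorem V.1

The closed set $N\triangleq\sigma^{-1}(\mathcal R_0)\subset\mathbb R^K$ is null. Indeed, it is covered by the finitely many closed sets $\{z\mid\sigma^i(z_i)=\sigma^j(z_j)\}$ with $i\neq j$. Each of these meets every line parallel to the $i$th axis at most once, and so is null. (When the output nodes share one activation, they are simply the hyperplanes $z_i=z_j$.)

By (2), the network $w=(u,b)$ ties at $x$ exactly when $b\in N-h(u,x)$. Apply Tonelli's theorem to the indicator of this event, integrating over $b$ first. It shows that $\tau$ is measurable and that

$$
\int_{\mathbb R^m}\tau(w)\,dw=\int_{\mathbb R^{m-K}}\int_\Omega\big|N-h(u,x)\big|\,d\mu(x)\,du=0. \tag{5}
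$$

Since $\tau\geq0$, it vanishes almost everywhere. ∎

## Appendix B. Proof of Theorem V.2

Let $w_n\to w$ in $\mathcal W$, and fix $x$ with $\ell_w(x)=k\neq0$. Then $f_{w_n}(x)$ converges to the point $f_w(x)$ of the open set $\mathcal R_k$, so $\ell_{w_n}(x)=k$ for all large $n$. Thus the indicators of the events $\{\ell_w\neq0,\ \ell_{w_n}\neq\ell_w\}$ tend to zero pointwise. Property 1 and bounded convergence give

$$
d([w],[w_n])\leq\tau(w)+\mu(\ell_w\neq0,\ \ell_{w_n}\neq\ell_w)\longrightarrow\tau(w). \tag{6}
$$

This proves "$\leq$" in (4).

For "$\geq$", note that every neighborhood of $w$ in the ball $\mathcal W$ has positive Lebesgue measure. By Theorem V.1 we may therefore choose $w_n\to w$ in $\mathcal W\setminus(\mathcal W_0\cup\{w\})$. Then $\ell_{w_n}\neq0$ almost surely, so $\ell_{w_n}$ differs from $\ell_w$ at $\mu$-almost every point of $\Omega_0(w)$. Hence $d([w],[w_n])\geq\tau(w)$ for all $n$. ∎

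## References

[1] J.-Y. Wu, L.-C. Huang, W.-H. Li, and C.-H. Liu, "A metric topology of deep learning for data classification," arXiv:2501.11265, 2025.

[2] J. R. Munkres, *Topology*, 2nd ed. Prentice Hall, 2000.

[3] S. Hanneke, "Theory of disagreement-based active learning," *Foundations and Trends in Machine Learning*, vol. 7, no. 2–3, 2014.

[4] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4. Elsevier, 1994, ch. 36.

[5] W. W. Sun, G. Cheng, and Y. Liu, "Stability enhanced large-margin classifier selection," arXiv:1701.05672, 2017.

[6] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, "Learning with differentiable perturbed optimizers," arXiv:2002.08676, 2020.

[7] P. Petersen, M. Raslan, and F. Voigtlaender, "Topological properties of the set of functions generated by neural networks of fixed size," arXiv:1806.08459, 2018.

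[8] A. Dayan, Y. Eitan, and H. Maron, "On the expressive power of permutation-equivariant weight-space networks," arXiv:2602.01083, 2026.

[9] G. B. Folland, *Real Analysis: Modern Techniques and Their Applications*, 2nd ed. Wiley, 1999, ch. 2.
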